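# Controller Order for Near-Optimal Linear Control over Channels with Signal-to-Noise Ratio Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—A linear time-invariant (LTI) plant with one control input, one measurement and no poles on the unit circle is controlled by an LTI encoder and decoder. They communicate over a channel with colored noise and a signal-to-noise ratio (SNR) constraint. The least quadratic cost is known to be the value of an infinite-dimensional convex problem. This paper determines, up to a constant factor, the worst-case number of controller states needed to come close to that value.

Suppose that the plant and the noise model have $n$ states in total, and that both the cost and the SNR may be exceeded by a factor $1+\varepsilon$. Then $O(n\log(1/\varepsilon)\log(\kappa/\varepsilon))$ states suffice. Here $\kappa$ is an explicit cost ratio, which equals one in minimum variance control of the measured output. For small $\varepsilon$, plants are constructed for which the encoder and the decoder each need this many states.

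The slack in the SNR is essential. Without it, no fixed order comes within any fixed factor of the optimal cost for all second-order plants.

**Index Terms**—Control over noisy channels, controller order, linear-quadratic-Gaussian control, rational approximation, signal-to-noise ratio (SNR)

## I. Introduction

Classical linear-quadratic-Gaussian (LQG) theory gives both the optimal cost and the size of a controller that attains it: a plant with $n$ states needs at most $n$ controller states. When the loop is closed over a noisy channel, the controller splits into an encoder and a decoder, and both questions arise again.

For LTI control under an SNR constraint, Johannesson, Rantzer and Bernhardsson [1] answered the first question. They reduced the design to a convex problem in the Youla parameter, followed by a spectral factorization. The function to be factorized contains the modulus of a transfer function, not its square, and it need not be rational. An implementation must therefore approximate, and [1] gives no bound on the order that this requires.

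### A. Main Result and Outline

Call an encoder and a decoder *$\varepsilon$-optimal* if they stabilize the plant and exceed neither the optimal LTI cost nor the permitted SNR by more than a factor $1+\varepsilon$. Consider the problem of [1] for plants without poles on the unit circle. For $n\ge2$ and small $\varepsilon$, the worst-case order needed for $\varepsilon$-optimality is shown to be

$$
\Theta\Big(n\,\log\frac1\varepsilon\,\log\frac\kappa\varepsilon\Big). \tag{1}
$$

The number $\kappa\ge1$, defined in (5), compares the optimal cost with the costs at zero gain and at infinite gain. The constants in (1) are absolute.

If the measured output is the one being regulated, or if the disturbance enters at the control input, then $\kappa=1$. In these cases $O(n\log^2(1/\varepsilon))$ states suffice, however lightly damped the plant is and however close the SNR is to the limit of stabilizability. A finite impulse response (FIR) encoder, as suggested in [1], can need an order that grows like a power of $1/\varepsilon$.

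The upper bound does not require a formula for the optimal solution. The main step shows that the squared magnitude of the optimal decoder solves a quadratic equation whose coefficients have only $O(n)$ unstable poles. The two roots lie on opposite sides of the imaginary axis, so a rational function of low degree can separate them.

Sections II and III contain the notation and the problem. The upper bound is proved in Section IV and the lower bound in Section V. Section VI concludes, and three lemmas from function theory are proved in the appendix.

### B. Previous Research

The SNR needed for stabilization was found in [2]. Optimal performance was characterized in [1], and in [3] for channels with feedback. In the open-loop version of the problem, optimal LTI encoders and decoders generally have infinite memory [4]. Filter orders are also discussed in [5], for an estimation problem with a per-sample power constraint. To my knowledge, no quantitative upper or lower bound on the order has been given for the problem in [1].

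Approximating an irrational optimal controller by fitting a positive rational spectrum is used for mixed $\mathcal H_2/\mathcal H_\infty$ control in [6]. The closest quantitative result comes from differential privacy. Dvijotham et al. [7] factorize an integrator near-optimally over a horizon of length $N$ with $O(\log^2N)$ states, by approximating the square root. There the product of the two filters is one known function. Here it is the unknown solution of a feedback problem for an arbitrary plant.

Several classical ideas are used. Multiplying a primal by a dual solution is standard for extremal problems in Hardy spaces [8]. Rational approximation by quadrature follows Stenger [9]. The passage from meromorphic to rational approximants uses Hankel matrices [10] and a theorem of Pekarskii [11]. The logarithmic integral in the lower bound is a periodic version of the one in Newman's work on $|x|$ [12].

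## II. Notation

The unit circle is $\mathbb T$, and $\int f$ is the mean of $f$ over $\mathbb T$. Norms are those of $\mathcal L_p(\mathbb T)$, with the Frobenius norm for matrices. Relations between functions on $\mathbb T$ hold almost everywhere.

As in [1], functions in $\mathcal H_p$ are analytic outside the unit disk, including at infinity, and $\mathcal{RH}_\infty$ consists of the real rational members of $\mathcal H_\infty$. See [13] for inner and outer functions and the Smirnov class. For real rational $X$, let $X^*(z)=X(1/z)^T$. The McMillan degree, or order, is $\deg X$. It is infinite if $X$ is irrational.

Write $f\in\mathcal H_p[m]$ if $bf\in\mathcal H_p$ for some Blaschke product $b\in\mathcal H_\infty$ of degree at most $m$. Such an $f$ has at most $m$ unstable poles, and it may have complex coefficients. The bounds $m$ add when sums and products are formed.

A *spectrum* is a real rational function that is finite and positive on $\mathbb T$. Every spectrum $f$ equals $|D|^2$ for some $D$ with $D,D^{-1}\in\mathcal{RH}_\infty$ and $\deg D\le\deg f$.

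Let $\Sigma=\{x\neq0:|\arg x|\le\pi/3\}$. The symbols $O(\cdot)$, $\lesssim$ and $\asymp$ hide absolute constants only.

## III. Problem Formulation

The plant, the encoder $C$, the channel and the decoder $D$ are described by

$$
\begin{bmatrix}z\\y\end{bmatrix}=\begin{bmatrix}G_{zv}&G_{zu}\\G_{yv}&g\end{bmatrix}\begin{bmatrix}v\\u\end{bmatrix},\qquad u=D(Cy+Hw).
$$

Here $v$ and $w$ are independent white noises with identity covariance. The signals $u$, $y$ and $w$ are scalar, while $v$ and $z$ may be vectors. The following is assumed throughout.

- The plant has a stabilizable and detectable realization with no eigenvalue on $\mathbb T$, and $g$ is strictly proper.
- $H\in\mathcal{RH}_\infty$ and $\|H\|_2=1$.
- $H$, $\gamma_z=G_{zu}^*G_{zu}$ and $\gamma_y=G_{yv}G_{yv}^*$ have no zeros on $\mathbb T$.
- The plant and $H$ together have at most $n$ states, where $n\ge1$.

The only restriction beyond [1] is that all plant poles on $\mathbb T$ are excluded, and not only those of $\gamma_z$ and $\gamma_y$.

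Put $K=DC$ and

$$
S=\frac1{1-Kg},\qquad R=KS,\qquad T=gR=S-1 .
$$

As in [1], a pair $(C,D)$ of causal LTI systems is *admissible* if $K$ is real rational and all closed loop transfer functions are in $\mathcal H_2$. The factors $C$ and $D$ may be irrational. The variances of $z$ and of the channel input are

$$
\begin{aligned}
J(C,D)&=\|G_{zv}+G_{zu}RG_{yv}\|_2^2+\|DHSG_{zu}\|_2^2,\\
\Pi(C,D)&=\|HT\|_2^2+\|CSG_{yv}\|_2^2 .
\end{aligned}\tag{2}
$$

Given $\sigma^2>0$, let $J_\star$ be the infimum of $J$ over admissible pairs with $\Pi\le\sigma^2$. It is assumed that $0<J_\star<\infty$. An admissible pair is *$\varepsilon$-optimal* if

$$
J(C,D)\le(1+\varepsilon)J_\star,\qquad \Pi(C,D)\le(1+\varepsilon)\sigma^2. \tag{3}
$$

Let $M$ be the Blaschke product whose zeros are the unstable poles of $g$. Let $R_0$ be the function $R$ given by an observer-based stabilizing controller, so that $\deg R_0\le2n$. Define

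$$
\mathcal A=\{R_0+M^2Q:\ Q\in\mathcal H_2\text{ has real coefficients}\}.
$$

By the Youla parametrization, the stabilizing $K$ correspond to the rational members of $\mathcal A$. For any $R\in\mathcal A$, put $T=gR$ and $S=1+T$. Both are in $\mathcal H_2$, and $S(\infty)=1$. Let

$$
\varphi(R)=\|G_{zv}+G_{zu}RG_{yv}\|_2^2+\frac{\|\sqrt{\gamma_z\gamma_y}\,HSR\|_1^2}{\sigma^2-\|HT\|_2^2}, \tag{4}
$$

with $\varphi=\infty$ if the denominator is not positive.

Theorem 1 of [1] states that $J_\star$ is the infimum of $\varphi$ over the rational members of $\mathcal A$. The form (4) is the one in the proof of that theorem, and it also covers $g=0$.

Finally, let $L=G_{zv}-G_{zu}g^{-1}G_{yv}$ and define $\kappa=\min\{\kappa_0,\kappa_\infty\}$, where

$$
\kappa_0=\Big(1+\frac1{\sigma^2}\Big)\Big(1+\frac{\|G_{zv}\|_2^2}{J_\star}\Big),\qquad
\kappa_\infty=1+\frac{\|L\|_2^2}{J_\star}. \tag{5}
$$

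Set $\kappa_\infty=\infty$ if $g$ vanishes somewhere on $\mathbb T$. The functions $G_{zv}$ and $L$ are the frequency responses from $v$ to $z$ at zero and infinite gain. If $z=y$, or if $v$ is a scalar that is added to $u$, then $L=0$ and $\kappa=1$.

## IV. Near-Optimal Controllers of Low Order

The construction has three steps. An equation is derived for the optimal $|D|^2$, its solution is approximated by a spectrum, and the encoder is then obtained from a quadratic problem.

### A. The Optimal Decoder

**Lemma 1.** *The functional $\varphi$ attains its minimum over $\mathcal A$.*

*Proof.* On all of $\mathcal A$, $\varphi(R)$ is the supremum over $\nu\ge0$ of

$$
\|G_{zv}+G_{zu}RG_{yv}\|_2^2+2\nu\|\sqrt{\gamma_z\gamma_y}\,HSR\|_1+\nu^2\big(\|HT\|_2^2-\sigma^2\big).
$$

Where $g\ne0$, the integrand equals $\big(\sqrt{\gamma_z\gamma_y}\,|R+1/g|+\nu|HgR|\big)^2$ plus an affine function of $R$, so it is convex in $R$. Where $g=0$, it is convex because $S=1$.

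Thus $\varphi$ is a supremum of continuous convex functionals, and it is weakly lower semicontinuous on $\mathcal A$. It is coercive because $\gamma_z\gamma_y$ is bounded away from zero. ∎

Fix a minimizer $R$. If $R=0$, then $C=D=0$ is optimal. Assume for the rest of the section that $R\neq0$, so that $R$ and $S$ are nonzero almost everywhere. Define

$$
\nu=\frac{\|\sqrt{\gamma_z\gamma_y}\,HSR\|_1}{\sigma^2-\|HT\|_2^2},\qquad
w_0=\gamma_z\gamma_y+\nu^2|Hg|^2,\quad w_1=\gamma_z|H|^2,\quad w_2=\nu^2\gamma_y .
$$

The $w_j$ are spectra of degree $O(n)$. By the inequality of arithmetic and geometric means,

$$
2\sqrt{w_1w_2}\,|g|\le w_0. \tag{6}
$$

The squared decoder magnitude prescribed by [1, Lemma 3] is

$$
d=\sqrt{w_2/w_1}\;|R/S| .
$$

For a positive function $f$, write

$$
\mathcal J(R,f)=\|G_{zv}+G_{zu}RG_{yv}\|_2^2+\int w_1|S|^2f,\qquad
\mathcal P(R,f)=\|HT\|_2^2+\int\frac{\gamma_y|R|^2}{f}.
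$$

These are the quantities in (2) when $|D|^2=f$. Substitution gives

$$
\mathcal J(R,d)=\varphi(R)\le J_\star,\qquad \mathcal P(R,d)=\sigma^2. \tag{7}
$$

At each point of $\mathbb T$, introduce

$$
\psi(x)=\frac{w_0x+w_2}{w_0+w_1|g|^2x},\qquad x>0 .
$$

The function $\psi$ is increasing by (6), and $\psi(x)/x$ is decreasing.

**Lemma 2 (Quadratic Equation).** *There are $F_0,F_1,F_2\in\mathcal H_1[O(n)]$ such that $p(x)=F_2x^2+F_1x-F_0$ has the following properties at almost every point of $\mathbb T$.*

*(a) $\operatorname{Re}F_0>0$, $\operatorname{Re}F_2>0$, and $\operatorname{Re}p(it)<0$ for all real $t$.*

*(b) One root of $p$ is $d$. The other root $\tilde d$ satisfies $-\tilde d\in\Sigma$ and $\psi(d)/3\le|\tilde d|\le3\psi(d)$.*

*Proof.* Let

$$
Z=w_0\bar R+w_1dg\bar S+w_2\bar R/d,\qquad Z_0=G_{yv}G_{zv}^*G_{zu}.
$$

The last two terms of $Z$ have moduli $\sqrt{w_1w_2}|T|$ and $\sqrt{w_1w_2}|S|$, so $Z\in\mathcal L_2$.

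Since $RS\neq0$ almost everywhere, dominated convergence allows (4) to be differentiated in the direction $M^2z^{-k}$. At the minimizer this gives

$$
2\operatorname{Re}\int z^{-k}M^2(Z+Z_0)=0,\qquad k\ge0 .
$$

The integrals are real by conjugate symmetry. Hence $M^2(Z+Z_0)\in\mathcal H_2$, and $Z\in\mathcal H_2[O(n)]$. It follows that

$$
F_0=w_2RZ,\qquad F_1=w_1w_2(S+T),\qquad F_2=w_1S(w_0+g^*Z)
$$

belong to $\mathcal H_1[O(n)]$.

To evaluate them on $\mathbb T$, put

$$
\mu=w_1d|S|^2=w_2|R|^2/d=\sqrt{w_1w_2}\,|RS|,\qquad e=w_1w_2T\bar S/\mu .
$$

Then $|e|\le w_0/2$ by (6). Using $1+\bar T=\bar S$ gives

$$
F_0=\mu d\,\big(w_0+w_2/d+e\big),\qquad F_2=\frac\mu d\big(w_0+w_1|g|^2d+\bar e\big). \tag{8}
$$

Hence $\operatorname{Re}F_0>\mu dw_0/2$ and $\operatorname{Re}F_2\ge\mu w_0/(2d)$. Since $\operatorname{Im}(S+T)=2\operatorname{Im}(T\bar S)$, it also holds that $|\operatorname{Im}F_1|\le\mu w_0$. For real $t$, therefore,

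$$
\operatorname{Re}p(it)=-t^2\operatorname{Re}F_2-t\operatorname{Im}F_1-\operatorname{Re}F_0<-\frac{\mu w_0}{2d}(|t|-d)^2\le0 .
$$

This proves (a). Next, by (8),

$$
\frac{p(d)}{w_1w_2d}=|T|^2-|S|^2+S\bar T-T\bar S+S+T=(S+T)(\bar T-\bar S+1)=0 .
$$

The product of the roots is $-F_0/F_2$. Thus (8) gives $-\tilde d=\psi(d)(1+e_1)/(1+e_2)$ with $|e_1|,|e_2|\le1/2$. Each $1+e_j$ has modulus in $[1/2,3/2]$ and argument in $[-\pi/6,\pi/6]$, which proves (b). ∎

### B. Rational Approximation

Symmetric rational functions of $d$ and $\tilde d$ extend meromorphically outside the disk, and Lemma 2(a) limits their number of poles. The next proof constructs such a function that is almost independent of $\tilde d$.

**Lemma 3.** *Let $r$ be a spectrum of degree at most $4n$, and let $k\ge1$ be an integer. There is a real rational function $\hat\theta$ of degree $O(nk^2)$, real on $\mathbb T$, such that*

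$$
\Big\|\frac d{d+r}-\hat\theta\Big\|_\infty\lesssim2^{-k}.
$$

*Proof.* Put $\delta=2^{-k}$, $x=d/r$ and $\tilde x=\tilde d/r$. For real $t\neq0$,

$$
\frac1{x-it}+\frac1{\tilde x-it}=-\frac{r\,p'(itr)}{p(itr)} .
$$

The left side is bounded, since $x>0$ and $\tilde x\in-\Sigma$. On the right, the numerator and denominator are in $\mathcal H_1[O(n)]$, and $\operatorname{Re}p(itr)<0$. By Lemma 6 in the appendix, this function is in $\mathcal H_\infty[O(n)]$.

Let $\beta$ and $\chi$ be the functions in Lemma 7. Summing over the $O(k^2)$ terms of $\chi$ gives

$$
\chi(x)+\chi(\tilde x)\in\mathcal H_\infty[O(nk^2)],\qquad
|\chi(x)+\chi(\tilde x)-\beta(x)|\lesssim\delta . \tag{9}
$$

Since $0\le x/(1+x)-\beta(x)\le\delta^3x$, a correction is needed only where $x$ is very large. To detect this, let

$$
\xi=\frac{F_0}{r\psi(r)F_2}=-\frac{x\tilde d}{\psi(r)} .
$$

The monotonicity properties of $\psi$ place $\psi(d)/\psi(r)$ between $1$ and $x$. Lemma 2(b) then gives

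$$
\xi\in\Sigma,\qquad \tfrac13\min\{x,x^2\}\le|\xi|\le3\max\{x,x^2\}. \tag{10}
$$

In particular, $|1+\delta^2\xi|\ge\max\{1,\delta^2|\xi|\}$. The function $r\psi(r)$ is a spectrum of degree $O(n)$, so Lemmas 2(a) and 6 show that

$$
\frac1{1+\delta^2\xi}=\frac{r\psi(r)F_2}{r\psi(r)F_2+\delta^2F_0}\in\mathcal H_\infty[O(n)] .
$$

Now define

$$
f_k=1-\frac{1-\chi(x)-\chi(\tilde x)}{1+\delta^2\xi}\in\mathcal H_\infty[O(nk^2)].
$$

By (9),

$$
\Big|f_k-\frac x{1+x}\Big|\le O(\delta)+\frac{\min\{1,\delta^2|\xi|\}}{1+x}+\frac{\delta^3x}{\max\{1,\delta^2|\xi|\}} .
$$

By (10), the middle term is at most $\delta\sqrt{|\xi|}/(1+x)\le\sqrt3\,\delta$. The last term is at most $\delta^3$ if $x\le1$, and at most $3\delta$ if $x\ge1$.

Thus $\|f_k-d/(d+r)\|_\infty\lesssim2^{-k}$ for every $k$, and Lemma 8 gives $\hat\theta$. ∎

The cost depends on $f$ and the power on $1/f$, so relative accuracy is needed. The following lemma provides it over a prescribed range.

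**Lemma 4.** *Let $r$ be a spectrum of degree at most $4n$, let $\Lambda\ge1$, and let $0<\varepsilon\le1/2$. There is a spectrum $f$ of degree $O(n\log(1/\varepsilon)\log(\Lambda/\varepsilon))$ such that*

$$
f\le(1+\varepsilon)d+\varepsilon r,\qquad \frac1f\le\frac{1+\varepsilon}d+\frac\varepsilon{\Lambda r}. \tag{11}
$$

*Proof.* Put $\lambda=\varepsilon/23$ and $\eta=\lambda^3$. Let $r_j=\lambda^{-j}r$ for $0\le j\le h$, where $h=\lceil\log\Lambda/\log(1/\lambda)\rceil$.

By Lemma 3 there is $\hat\theta_j$ of degree $O(n\log^2(1/\varepsilon))$ within $\eta/3$ of $\theta_j=d/(d+r_j)$. The function

$$
u_j=\frac{\hat\theta_j+2\eta/3}{1-\hat\theta_j+2\eta/3}
$$

is a spectrum with $u_j\le(\theta_j+\eta)/(1-\theta_j)$ and $1/u_j\le(1-\theta_j+\eta)/\theta_j$. That is,

$$
u_j\le(1+\eta)\frac d{r_j}+\eta,\qquad \frac1{u_j}\le(1+\eta)\frac{r_j}d+\eta . \tag{12}
$$

Combine these spectra by setting

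$$
\pi_j=\frac{u_1\cdots u_j}{\sum_{l=0}^hu_1\cdots u_l},\qquad f=\sum_{j=0}^h\pi_jr_ju_j,
$$

where empty products equal one. The quotient $f/r$ is a ratio of polynomials of degree at most two in each $u_j$. Hence $\deg f\lesssim(h+1)n\log^2(1/\varepsilon)$, which is the stated bound.

By (12) and convexity of the reciprocal,

$$
f\le(1+\eta)d+\eta\sum_j\pi_jr_j,\qquad \frac1f\le\frac{1+\eta}d+\eta\sum_j\frac{\pi_j}{r_j}. \tag{13}
$$

Fix a point of $\mathbb T$. Let $j_0$ be the largest index with $r_{j_0}\le d$, or zero if there is none. Then

$$
\min\{\lambda d,\Lambda r\}\le r_{j_0}\le\max\{d,r\}. \tag{14}
$$

For $l\ge1$, (12) bounds both $u_{j_0+l}$ and $1/u_{j_0+1-l}$ by $2\lambda^{l-1}+\lambda^3$, whenever the index is in $\{1,\dots,h\}$.

As $j$ increases from $j_0$, the ratios of successive terms $\pi_jr_j$ are therefore at most $3/\lambda$, then $3$, and then $3\lambda\le1/2$ from there on. The same bounds hold for $\pi_j/r_j$ as $j$ decreases from $j_0$. Consequently

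$$
\sum_j\pi_jr_j\le\frac{22\,r_{j_0}}\lambda,\qquad \sum_j\frac{\pi_j}{r_j}\le\frac{22}{\lambda r_{j_0}} .
$$

Inserting these bounds and (14) into (13) gives (11). ∎

### C. Upper Bound on the Order

**Theorem 1.** *Under the assumptions of Section III, for every $0<\varepsilon\le1/2$ there is an $\varepsilon$-optimal pair of real rational filters with*

$$
\deg C+\deg D\le c_1\,n\log\frac1\varepsilon\,\log\frac\kappa\varepsilon ,
$$

*where $c_1$ is an absolute constant.*

*Proof.* First choose a spectrum $r$ of degree at most $4n$ such that

$$
\int w_1|S|^2r\le2J_\star,\qquad \int\frac{\gamma_y|R|^2}{\kappa r}\le2\sigma^2. \tag{15}
$$

If $\kappa=\kappa_\infty$, take $r=\gamma_y/(\kappa|Hg|^2)$. The second integral is then $\|HT\|_2^2\le\sigma^2$. Since $G_{zv}+G_{zu}RG_{yv}=L+G_{zu}(S/g)G_{yv}$, the first is

$$
\kappa^{-1}\|G_{zu}(S/g)G_{yv}\|_2^2\le2\kappa^{-1}\big(J_\star+\|L\|_2^2\big)=2J_\star .
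$$

If $\kappa=\kappa_0$, take $r=J_\star/((1+\sigma^2)\gamma_z)$. Then (15) follows from

$$
\|HS\|_2^2\le2(1+\sigma^2),\qquad \|G_{zu}RG_{yv}\|_2^2\le2\big(J_\star+\|G_{zv}\|_2^2\big).
$$

Apply Lemma 4 with $\Lambda=\kappa$ and with $\varepsilon/4$ in place of $\varepsilon$. By (7) and (15), the resulting spectrum satisfies

$$
\mathcal J(R,f)\le(1+\tfrac34\varepsilon)J_\star,\qquad \mathcal P(R,f)\le(1+\tfrac34\varepsilon)\sigma^2 .
$$

Keep $f$ fixed, and minimize $\mathcal J(\cdot,f)$ over $\mathcal A$ subject to $\mathcal P(\cdot,f)\le(1+\varepsilon)\sigma^2$. This convex quadratic problem is coercive and strictly feasible. Its minimizer $\hat R=R_0+M^2\hat Q$ therefore also minimizes $\mathcal J+\lambda\mathcal P$ for some $\lambda\ge0$.

Completing the square writes this Lagrangian as $\|\Phi Q+Y\|_2^2$ plus a constant. Here $\Phi,\Phi^{-1}\in\mathcal{RH}_\infty$,

$$
|\Phi|^2=\gamma_z\gamma_y+w_1|g|^2f+\lambda|Hg|^2+\lambda\gamma_y/f,
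$$

and $Y$ is real rational without poles on $\mathbb T$. Both $\Phi$ and $Y$ have degree $O(n+\deg f)$. So does $\hat Q$, because $-\Phi\hat Q$ is the projection of $Y$ onto $\mathcal H_2$.

Let $K=\hat R/(1+g\hat R)$, choose $D$ with $D,D^{-1}\in\mathcal{RH}_\infty$ and $|D|^2=f$, and put $C=K/D$. Every closed loop transfer function is one for the stabilizing controller $K$, possibly multiplied by $D$ or $D^{-1}$. The pair is thus admissible. It satisfies (3), and its order is $O(n+\deg f)$. ∎

*Remark 1.* The example in [1] has $\kappa=1$. For that plant, $O(\log^2(1/\varepsilon))$ states therefore suffice uniformly over all $\sigma^2>12$, although the optimal cost is unbounded on this range.

## V. Lower Bound on the Order

In this section $m\ge1$ is an integer and $0<a\le a_0$, where $a_0$ is a sufficiently small absolute constant. Put

$$
\rho=1-a,\qquad \ell=\log(1/a),\qquad q=|z^m-\rho| .
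$$

At $z=e^{i\omega}$ it holds that $q^2=a^2+s^2$, where $s=2\sqrt\rho\sin(m\omega/2)$. Hence $\int1/q\asymp\ell$, and this remains true if the integral is restricted to $|s|\ge\sqrt a$.

### A. Near-Optimal Factorization

**Lemma 5.** *Let $X_0,Y_0,X,Y\in\mathcal L_2$ satisfy*

$$
\tfrac12\le|Y_0|=q|X_0|\le2,\qquad \|X-X_0\|_2\le a^2,\qquad\|Y-Y_0\|_2\le a^2 .
$$

*Suppose that $\eta\ge a$ and that $W\ne0$ is a real rational function with*

$$
\|WX\|_2\,\|Y/W\|_2\le(1+\eta)\|X_0Y_0\|_1 . \tag{16}
$$

*Then $\deg W\ge m\big(c\,\ell\log(1+1/\eta)-1\big)$, where $c>0$ is absolute.*

*Proof.* The first step shows that $|W|^2$ approximates $|s|$. Scale $W$ so that the two norms on the left of (16) are equal. Since $\|X_0Y_0\|_1\asymp\ell$ and $\|XY-X_0Y_0\|_1\lesssim a$,

$$
\int\big(|WX|-|Y/W|\big)^2=2\|WX\|_2\|Y/W\|_2-2\|XY\|_1\lesssim\eta\ell. \tag{17}
$$

Let $\Omega$ be the set where $|X-X_0|\le a|X_0|$, $|Y-Y_0|\le a|Y_0|$ and $|s|\ge\sqrt a$. By Chebyshev's inequality, the first two conditions fail on a set of measure $O(a^2)$. Since $1/q\le1/a$, it follows that $\int_\Omega1/q\asymp\ell$.

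Put $\tau(t)=(t-1)^2/t$ and $u=|W|^2/|s|$. On $\Omega$, the integrand in (17) is $|XY|\,\tau(|W|^2|X/Y|)$, where

$$
|XY|\asymp1/q,\qquad |X/Y|=(1+O(a))/|s| .
$$

Because $\tau(e^{2t})=4\sinh^2t$, this implies $\tau(u)\lesssim\tau(|W|^2|X/Y|)+a^2$. Thus $\int_\Omega\tau(u)/q\lesssim\eta\ell$. Jensen's inequality for the convex decreasing function $\log(1+4/\tau)$ now gives

$$
\int_\Omega\frac1q\log\Big(1+\frac4{\tau(u)}\Big)\gtrsim\ell\log\Big(1+\frac1\eta\Big). \tag{18}
$$

The second step bounds this integral by the degree. Substitute $z=\zeta^2$ with $\zeta=e^{i\phi}$, and take means over $\phi$. This does not change the mean of a function of $z$. Now $s=2\sqrt\rho\sin m\phi$, and

$$
B=\frac{|W|^2+s}{|W|^2-s}
$$

is a rational function of $\zeta$ of degree at most $4\deg W+2m$. On the circle,

$$
s\log|B|=\frac{|s|}2\log\Big(1+\frac4{\tau(u)}\Big)\ge0 .
$$

Since $|s|\asymp q$ on $\Omega$, (18) implies

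$$
\int\frac s{q^2}\log|B|\gtrsim\ell\log(1+1/\eta). \tag{19}
$$

The weight has the Fourier series

$$
\frac s{q^2}=\frac2{1+\rho}\sum_{j\ge1\text{ odd}}\rho^{j/2}\sin jm\phi .
$$

For $|\alpha|\le1$, pairing it with $\log|\zeta-\alpha|=-\operatorname{Re}\sum_{k\ge1}\alpha^k\zeta^{-k}/k$ yields

$$
\Big|\int\frac s{q^2}\log|\zeta-\alpha|\Big|=\frac{|\operatorname{Im}\operatorname{artanh}(\sqrt\rho\,\alpha^m)|}{(1+\rho)m}\le\frac1m .
$$

The weight has mean zero, so the same bound holds for $|\alpha|>1$, as is seen by replacing $\alpha$ with $1/\bar\alpha$. Summing over the zeros and poles of $B$ bounds the left side of (19) by $8\deg W/m+4$. ∎

### B. Examples

*Example 1 (feedback).* Let $H=1$ and $\sigma^2=3+a^7$, and let all four blocks of the plant equal

$$
P=\frac{z^m}{(z^m-2)(z^m-\rho)} .
$$

This is a minimum variance problem for a single-input single-output (SISO) plant with $2m$ states, and $\kappa=1$. The stabilizing controller $K_0=-\tfrac32(1-\rho z^{-m})$ gives

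$$
S_0=\frac{z^m-2}{z^m-1/2},\qquad T_0=-\frac{3/2}{z^m-1/2},\qquad |S_0|=2,\qquad\|T_0\|_2^2=3 .
$$

Here $\|PS_0\|_2\le2/a$. The leading coefficient of $PS_0T_0$ shows that $\|PS_0T_0\|_1\ge3/2$. By (4),

$$
J_\star\le(1+a)\,a^{-7}\|PS_0T_0\|_1^2 . \tag{20}
$$

Also $J_\star\ge1$, since $PS$ always has leading coefficient one.

Let $\Gamma\ge1$, and consider an admissible pair with

$$
J\le\Gamma J_\star,\qquad \Pi\le3+(1+4a)a^7. \tag{21}
$$

Its sensitivity $S$ vanishes at the unstable poles of $P$ and equals one at infinity. Hence $S/S_0\in1+z^{-1}\mathcal H_2$, and orthogonality gives

$$
\|T\|_2^2=\|S\|_2^2-1=3+\|S-S_0\|_2^2 .
$$

The power bound in (21) therefore becomes

$$
\|CPS\|_2^2+\|S-S_0\|_2^2\le(1+4a)a^7\le a^6 . \tag{22}
$$

Since $|P|\le1/a$, the functions

$$
X=PS,\qquad Y=\tfrac23T,\qquad X_0=PS_0,\qquad Y_0=\tfrac23T_0
$$

satisfy the first hypotheses of Lemma 5.

Multiply the bound on $\|CPS\|_2^2$ in (22) by $\|DPS\|_2^2\le\Gamma J_\star$. Using (20), $CPS=T/D$ and $DPS=T/C$ gives

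$$
\|WX\|_2\|Y/W\|_2\le\sqrt\Gamma\,(1+4a)\|X_0Y_0\|_1\qquad\text{for both }W=C\text{ and }W=D. \tag{23}
$$

*Example 2 (feedforward).* Let $H=1$, $\sigma^2=a^{-5}$ and $K_0=1/(z^m-\rho)$, and take

$$
G_{zv}=-K_0,\qquad G_{zu}=G_{yv}=1,\qquad g=0 .
$$

This plant has $m$ states. Here $J=\|K-K_0\|_2^2+\|D\|_2^2$ and $\Pi=\|C\|_2^2$. By (4), $J_\star\le a^5\|K_0\|_1^2\lesssim a^5\ell^2$. On the other hand, every admissible pair with $\Pi\le\sigma^2$ satisfies

$$
1\le\|K_0\|_1\le\|K-K_0\|_2+\sigma\|D\|_2\le\sqrt{(1+\sigma^2)J}.
$$

Thus $J_\star\ge a^5/2$. Together with $\|K_0\|_2^2\le1/a$, this gives $\kappa\le2(1+2a^{-6})\le a^{-8}$.

An $\varepsilon$-optimal pair with $a\le\varepsilon\le1$ has

$$
\|K-K_0\|_2\le a^2,\qquad \|C\|_2\|D\|_2\le(1+\varepsilon)\|K_0\|_1 .
$$

Lemma 5 therefore applies with $X=K$, $X_0=K_0$, $Y=Y_0=1$ and $\eta=\varepsilon$, to whichever of $W=1/C$ and $W=1/D$ is rational.

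### C. Sharpness of the Upper Bound

**Theorem 2.** *There are absolute constants $c_2,\varepsilon_0>0$ with the following property. Let $n\ge2$, $\bar\kappa\ge1$ and $0<\varepsilon\le\varepsilon_0$. Then there is a problem as in Section III, with white channel noise, at most $n$ states and $\kappa\le\bar\kappa$, for which every $\varepsilon$-optimal pair satisfies*

$$
\min\{\deg C,\deg D\}\ge c_2\,n\log\frac1\varepsilon\,\log\frac{\bar\kappa}\varepsilon .
$$

*If $\bar\kappa\le\varepsilon^{-8}$, it can be taken to be a SISO minimum variance problem.*

*Proof.* Let $m=\lfloor n/2\rfloor$. An irrational filter has infinite degree, so only rational $C$ or $D$ need to be considered.

If $\bar\kappa\le\varepsilon^{-8}$, use Example 1 with $a=\varepsilon^{1/8}$. Then (3) implies (21) with $\Gamma=1+\varepsilon$, so (23) gives (16) with $\eta=5a$. By Lemma 5, both degrees are $\gtrsim m\log^2(1/\varepsilon)$ when $\varepsilon_0$ is small. This is the claim, since $\log(\bar\kappa/\varepsilon)\le9\log(1/\varepsilon)$.

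If $\bar\kappa>\varepsilon^{-8}$, use Example 2 with $a=\bar\kappa^{-1/8}<\varepsilon$. By Lemma 5, both degrees are $\gtrsim m\log\bar\kappa\,\log(1/\varepsilon)$. In this case $\log(\bar\kappa/\varepsilon)\le\tfrac98\log\bar\kappa$. ∎

*Remark 2.* The bound applies to each filter separately. An encoder of unlimited complexity does not remove the need for a large decoder, and the converse also holds.

The next result shows that Theorem 1 fails if the SNR constraint must hold exactly.

**Corollary 1.** *Consider Example 1 with $m=1$, for which $n=2$ and $\kappa=1$. If $\Gamma\ge1$ and an admissible pair satisfies $\Pi\le\sigma^2$ and $J\le\Gamma J_\star$, then*

$$
1+\min\{\deg C,\deg D\}\gtrsim\Gamma^{-1/2}\log(1/a).
$$

*In particular, no fixed order achieves a fixed multiple of $J_\star$ as $a\to0$.*

*Proof.* By (23), Lemma 5 applies with $\eta=2\sqrt\Gamma$. ∎

This is not caused by a lack of feasible controllers of low order. A large constant $D$ and the first-order encoder $C=K_0/D$ satisfy the SNR constraint.

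The numerical procedure in [1] suggests fitting a trigonometric polynomial to $|C|^2$, which produces an FIR encoder. This can require a far larger order than Theorem 1 does.

**Corollary 2.** *In Example 1 with $m=1$ and $a=\varepsilon^{1/8}\le a_0$, an $\varepsilon$-optimal pair whose encoder is FIR of degree $N$ has*

$$
N+1\gtrsim\varepsilon^{-1/8}/\log^4(1/\varepsilon).
$$

*Proof.* Assume that $N+1\le1/a$, since otherwise the claim holds. By (23), a scalar multiple $W$ of $C$ has $\|WX\|_2^2=\|Y/W\|_2^2\lesssim\ell$. Since $|X_0|\ge1/4$,

$$
\|W(X-X_0)\|_2\le a^2\|W\|_\infty\le4a^2\sqrt{N+1}\,\|WX_0\|_2\le\tfrac12\|WX_0\|_2 .
$$

Hence $\|WX_0\|_2^2\lesssim\ell$. Write $W/(1-\rho z^{-1})=\sum_jb_jz^{-j}$. Then $\sum_j b_j^2\lesssim\ell$, and $b_j=\rho^{j-N}b_N$ for $j\ge N$, so $b_N^2\lesssim a\ell$. From

$$
W=(1-\rho z^{-1})\sum_{j<N}b_jz^{-j}+b_Nz^{-N}
$$

it follows that $|W|^2\lesssim(Nq^2+a)\ell$.

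On the arc $|\omega|\le\sqrt{a/(N+1)}$ this gives $|W|^2\lesssim a\ell$. The arc has length at least $2a$, and $\|Y-Y_0\|_2\le a^2$, so the integral of $|Y|^2$ over it is $\gtrsim\sqrt{a/(N+1)}$. Therefore

$$
\ell\gtrsim\|Y/W\|_2^2\gtrsim\frac1{\ell\sqrt{a(N+1)}},
$$

which is the claim. ∎

## VI. Conclusion

For LTI control over a scalar SNR-constrained channel, and plants without poles on the unit circle, the worst-case order of an $\varepsilon$-optimal controller is given by (1) for small $\varepsilon$. It grows linearly with the plant order, as in LQG control, and the channel adds two logarithmic factors. The bound requires slack in the SNR.

The constants have not been optimized. The plants in Theorem 2 are chosen according to $\varepsilon$ and $\bar\kappa$, so the best rate for one fixed plant is not determined. It also remains open whether time-varying or nonlinear controllers can reach the LTI optimum with fewer states.

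## Appendix

**Lemma 6.** *Suppose that $E,F\in\mathcal H_1[m]$, that $\operatorname{Re}F>0$ on $\mathbb T$, and that $E/F\in\mathcal L_\infty$. Then $E/F\in\mathcal H_\infty[2m]$.*

*Proof.* Choose Blaschke products $b$ and $b_1$ of degree at most $m$ with $bF,\,b_1E\in\mathcal H_1$. Write $bF=IF_o$ with $I$ inner and $F_o$ outer.

Suppose that $I$ is not a Blaschke product of degree at most $m$. Then $\mathcal H_2\ominus I\mathcal H_2$ has dimension greater than $m$. Its bounded elements are dense, since its reproducing kernels are bounded. Divisibility by $b$ imposes at most $m$ linear conditions, so the space contains a bounded $h\neq0$ with $h/b\in\mathcal H_\infty$.

Orthogonality to $I\mathcal H_2$ gives $I\bar h\in z^{-1}\mathcal H_\infty$. Hence

$$
F|h|^2=F_o\,(h/b)\,(I\bar h)\in z^{-1}\mathcal H_1 .
$$

This function has mean zero, which contradicts $\operatorname{Re}F>0$.

Thus $Ib_1$ is a Blaschke product of degree at most $2m$. The function $Ib_1E/F=b\,b_1E/F_o$ is bounded on $\mathbb T$ and belongs to the Smirnov class, so it is in $\mathcal H_\infty$. ∎

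**Lemma 7.** *Let $k\ge1$ be an integer, $\delta=2^{-k}$ and*

$$
\beta(x)=\frac{x}{(1+x)(1+\delta^3x)} .
$$

*There is a function $\chi(x)=\sum_j\alpha_j/(x-it_j)$ with $O(k^2)$ terms and real $t_j\ne0$ such that $|\chi-\beta|\lesssim\delta$ on $\Sigma$ and $|\chi|\lesssim\delta$ on $-\Sigma$.*

*Proof.* By Cauchy's formula,

$$
\frac1{2\pi}\int_{-\infty}^\infty\frac{\beta(it)}{x-it}\,\mathrm dt=\frac1{2\pi}\sum_\pm\int_{-\infty}^\infty\frac{\beta(\pm ie^u)\,e^u}{x\mp ie^u}\,\mathrm du
$$

equals $\beta(x)$ on $\Sigma$ and zero on $-\Sigma$.

For $x\in\Sigma\cup(-\Sigma)$, the integrands on the right are analytic in the strip $|\operatorname{Im}u|\le\pi/12$. Uniformly in $x$, their moduli there are

$$
\lesssim\min\{1,\ e^{\operatorname{Re}u},\ \delta^{-3}e^{-\operatorname{Re}u}\}.
$$

The integrals of the moduli along horizontal lines are therefore $O(k)$.

Suppose that a function is analytic in $|\operatorname{Im}u|<b$, tends to zero uniformly there, and has such integrals bounded by $A$. Then the trapezoidal rule with step $h$ has error at most $2A/(e^{2\pi b/h}-1)$ [14, Theorem 5.1]. With $h=1/k$, the error here is $O(ke^{-\pi^2k/6})=O(\delta)$.

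Discarding the nodes outside $[-k,4k]$ adds an error $O(\delta)$. The remaining $O(k^2)$ terms define $\chi$. ∎

**Lemma 8.** *Let $\theta$ be bounded, real and even in $\omega$, and let $m\ge1$ be an integer. Suppose that for every $k\ge1$ there is $f_k\in\mathcal H_\infty[mk^2]$ with $\|\theta-f_k\|_\infty\lesssim2^{-k}$. Then for every $k$ there is a real rational $\hat\theta$ of degree $O(mk^2)$, real on $\mathbb T$, with $\|\theta-\hat\theta\|_\infty\lesssim2^{-k}$.*

*Proof.* The following theorem of Pekarskii [11] is used. If $U$ is analytic in the unit disk and $U'$ is in the Hardy space $H^1$ of the disk, then for every $N\ge1$ some rational function of degree at most $N$ approximates $U$ uniformly on the closed disk with error $O(\|U'\|_1/N)$.

Let $U$ and $U_k$ consist of the strictly positive powers of $z$ in the Fourier series of $\theta$ and $f_k$. Then $U_k$ is rational of degree at most $mk^2$, and $U_k\to U$ in $\mathcal L_2$.

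Write $U_{k+1}-U_k=\sum_{j\ge1}b_jz^j$. The Hankel matrix $(b_{j+l+1})_{j,l\ge0}$ has rank $O(mk^2)$ by Kronecker's theorem. Its norm is at most $\|f_{k+1}-f_k\|_\infty\lesssim2^{-k}$. Its singular value decomposition gives

$$
(U_{k+1}-U_k)'=\sum_{j,l\ge0}b_{j+l+1}z^{j+l}=\sum_\nu s_\nu A_\nu(z)B_\nu(z),\qquad\|A_\nu\|_2=\|B_\nu\|_2=1,
$$

where the $s_\nu$ are the singular values. Hence $\|(U_{k+1}-U_k)'\|_1\lesssim mk^22^{-k}$. Summing these estimates shows that $(U-U_k)'\in H^1$, with norm $O(mk^22^{-k})$.

Apply Pekarskii's theorem to $U-U_k$ with $N=mk^2$, and add $U_k$. This gives a rational $\hat U$ of degree at most $2mk^2$ with $\|U-\hat U\|_\infty\lesssim2^{-k}$.

Since $\theta=\int\theta+2\operatorname{Re}U$, the function $\int\theta+2\operatorname{Re}\hat U$ has the required degree and accuracy. Averaging its values at $z$ and $1/z$ makes it even, and hence gives it real coefficients. ∎
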